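# On the Metropolis algorithm of a general Markov process in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Miclo defined the continuous time Metropolis algorithm as the process reversible for a target law $\pi$ which is closest to an exploratory Markov process in trajectorial relative entropy. They identified it for finite jump processes and for elliptic diffusions on compact manifolds, and left the general case open. We solve the minimization problem for every time-homogeneous Markov process with càdlàg paths in a Polish space and for every $\pi$. The least entropy per unit of time $J$ is the initial decay rate of the Hellinger affinity between the laws of $(X_0,X_t)$ and $(X_t,X_0)$, where $X_0\sim\pi$. When $J$ is finite, the minimizer is unique even among non-Markovian competitors. It is Markov, does not depend on the time horizon, satisfies an exact Pythagorean identity, and has a Dirichlet form given by a limit formula. For Feller processes on a compact metrizable space which admit a core stable by smooth functions, we compute $J$ and the minimizing generator, with no ellipticity assumption and no regularity of $\pi$.

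*Key words and phrases.* Metropolis algorithms, reversibility, relative entropy projection, Hellinger affinity, Dirichlet forms, Markov uniqueness.

## 1. Introduction

A Metropolis type algorithm modifies an exploratory Markov dynamics so that a target probability $\pi$ becomes reversible (Metropolis et al., 1953). Billera and Diaconis (2001) showed that for finite chains the classical modification is an $\ell^1$ projection. Since this distance has no clear meaning for diffusions, Diaconis and Miclo (2009) proposed to project with the relative entropy of trajectories. Here we carry out their proposal for general Markov processes. Our starting point is their Proposition 1.3 and Theorem 1.4, which can be summarized as follows.

**Theorem 1.1** (Diaconis and Miclo). *Let $L$ be a Markov generator and $\pi$ a positive probability on a finite set, and let $T>0$. Start all processes from $\pi$. Among the $\pi$-reversible generators, the relative entropy on $[0,T]$ with respect to the process generated by $L$ has a unique minimizer. Its off-diagonal entries are $\sqrt{\pi(y)L(x,y)L(y,x)/\pi(x)}$.*

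They obtained the Langevin diffusion in the same way from a smooth elliptic diffusion on a compact manifold, sketched the addition of jumps with a smooth intensity, and postponed the general case. Their proofs go through a Girsanov formula, and so need an explicit generator and a regular target. In general it is not even clear when a reversible process of finite entropy exists. For the uniform rotation of a circle there is none.

We will work directly with transition probabilities. Let $S$ be a Polish space and $\mathbb D$ the space of càdlàg paths from $\mathbb R_+$ to $S$, with canonical process $X$, natural filtration $(\mathcal F_t)$ and shifts $(\theta_t)$. A law $\mathbb P$ on $\mathbb D$ is called *Markov* if there is a probability kernel $(\mathbb P_x)_{x\in S}$ such that
$$\forall\, t\ge0,\qquad \mathbb P[\theta_t\in\cdot\mid\mathcal F_t]=\mathbb P_{X_t}\quad \mathbb P\text{-a.s.}$$
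Throughout, $\pi$ is an arbitrary probability on $S$ and $\mathbb P$ is a Markov law with initial distribution $\pi$. It describes the exploratory process, which need not be Feller or strong Markov. We write $P_t(x,\cdot)$ for the law of $X_t$ under $\mathbb P_x$.

As usual, $\mathrm{Ent}(\mu|\mu')=\int\ln(d\mu/d\mu')\,d\mu$ if $\mu\ll\mu'$, and $+\infty$ otherwise. For laws on $\mathbb D$, $\mathrm{Ent}_T$ denotes the entropy of their restrictions to $\mathcal F_T$. The competitors form the convex set
$$\mathcal C_T:=\{\mathbb Q:\ X_0\sim\pi\text{ and }(X_s,X_t)\sim(X_t,X_s)\text{ under }\mathbb Q,\text{ for all }s,t\in[0,T]\}.$$
It contains the stationary $\pi$-reversible Markov laws, but its elements need be neither Markov nor stationary.

If two $\sigma$-finite measures $\mu,\mu'$ have densities $r,r'$ with respect to $\lambda=\mu+\mu'$, put
$$\sqrt{\mu\mu'}:=\sqrt{rr'}\,\lambda,\qquad \mathcal H(\mu,\mu'):=\frac12\int(\sqrt r-\sqrt{r'})^2\,d\lambda .$$
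For a measure $\mu$ on $S^2$, let $\mu^*$ be its image by $(x,y)\mapsto(y,x)$. Our basic objects are
$$R_t(dx,dy):=\pi(dx)P_t(x,dy),\qquad G_t:=\sqrt{R_tR_t^*},\qquad c(t):=-\ln G_t(S^2)\in[0,+\infty].$$

**Theorem 1.2.** *The limit $J:=\lim_{t\to0_+}c(t)/t$ exists in $[0,+\infty]$ and equals $\sup_{t>0}c(t)/t$.*

*If $J=+\infty$, then $\mathrm{Ent}_T(\mathbb Q|\mathbb P)=+\infty$ for all $T>0$ and $\mathbb Q\in\mathcal C_T$.*

*If $J<+\infty$, there is a stationary $\pi$-reversible Markov law $\widetilde{\mathbb P}$ such that, in $[0,+\infty]$,*
$$\forall\,T>0,\ \forall\,\mathbb Q\in\mathcal C_T,\qquad \mathrm{Ent}_T(\mathbb Q|\mathbb P)=\mathrm{Ent}_T(\mathbb Q|\widetilde{\mathbb P})+TJ.\tag{1.1}$$
*In particular, for every $T$ the minimum over $\mathcal C_T$ is $TJ$, and every minimizer coincides with $\widetilde{\mathbb P}$ on $\mathcal F_T$.*

So $\widetilde{\mathbb P}$ is the Metropolis process of $\mathbb P$ in the sense of Diaconis and Miclo. Its semigroup on $L^2(\pi)$ is characterized by the Dirichlet form
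$$\mathcal E(f,f):=\lim_{t\to0_+}\frac1{2t}\widetilde{\mathbb E}[(f(X_t)-f(X_0))^2]\in[0,+\infty],$$
which by truncation is determined by its values on bounded functions.

Write $\delta f(x,y):=f(y)-f(x)$ and, when $c(t)<+\infty$, $\bar G_t:=e^{c(t)}G_t$. Let $\mathbb Q^\epsilon$ be the law obtained by sampling $(X_{j\epsilon})_{j\ge0}$ as the stationary chain with two-point law $\bar G_\epsilon$, and interpolating with the bridges of $\mathbb P$; see (2.2).

**Theorem 1.3.** *Assume $J<+\infty$. For every bounded measurable $f$, we have in $[0,+\infty]$*
$$\mathcal E(f,f)=\lim_{t\to0_+}\frac1{2t}\int(\delta f)^2\,dG_t.$$
*Moreover, $\mathbb Q^\epsilon\to\widetilde{\mathbb P}$ in total variation on every $\mathcal F_T$ as $\epsilon\to0_+$.*

To express the answer in terms of the generator, we make the following hypothesis.

**(F)** $S$ is compact metrizable and $(P_t)$ is a strongly continuous semigroup on $C(S)$. Its generator $L$ has a core $\mathcal A$ such that $\Phi(f_1,\dots,f_p)\in\mathcal A$ for all $f_1,\dots,f_p\in\mathcal A$ and $\Phi\in C^\infty(\mathbb R^p)$.

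This covers smooth degenerate diffusions on compact manifolds, infinite spin systems with bounded rates of finite range and, after adding a point at infinity, all Lévy processes on $\mathbb R^d$. Under (F) there is a jump kernel $N$, determined by $N(x,\{x\})=0$ and $Lu(x)=\int u(y)N(x,dy)$ for $u\in\mathcal A$ vanishing near $x$. The diffusive part of the carré du champ,
$$\Gamma(f,g)(x):=(L(fg)-fLg-gLf)(x)-\int\delta f\,\delta g\;N(x,dy),$$
is nonnegative definite (see the appendix). On $S^{(2)}:=\{(x,y):x\ne y\}$, set
$$\nu(dx,dy):=\pi(dx)N(x,dy),\qquad \widetilde\nu:=\sqrt{\nu\nu^*},\qquad k:=\frac{d\widetilde\nu}{d\nu},\qquad \kappa:=\mathcal H(\nu,\nu^*),$$
and for $f,g\in\mathcal A$,
$$\mathcal E_0(f,g):=\frac12\int\Gamma(f,g)\,d\pi+\frac12\int\delta f\,\delta g\,d\widetilde\nu .$$
The number $\kappa$ is the cost of correcting the jumps. We have $\int(k-1)^2d\nu\le2\kappa$, so when $\kappa<+\infty$ we can define
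$$D(g,f):=-\mathcal E_0(f,g)-\int gLf\,d\pi-\int g(x)\,\delta f\,(k-1)\,d\nu .$$
The cost of correcting the drift is then
$$\sigma:=\sup\Big\{\sum_iD(g_i,f_i)-\frac12\sum_{i,j}\int g_ig_j\Gamma(f_i,f_j)\,d\pi\Big\},\tag{1.2}$$
where the supremum is over finite families in $\mathcal A$. We put $\sigma=0$ if $\kappa=+\infty$.

**Theorem 1.4.** *Under (F), we have $J=\kappa+\sigma$ for every $\pi$. Suppose that this quantity is finite. Then for $f\in\mathcal A$ there is $Wf\in L^2(\pi)$ such that $D(g,f)=\int g\,Wf\,d\pi$ for all $g\in\mathcal A$, and the generator of $\widetilde{\mathbb P}$ in $L^2(\pi)$ is given on $\mathcal A$ by*
$$\widetilde Lf(x)=Lf(x)+Wf(x)+\int\delta f(x,y)\,(k(x,y)-1)\,N(x,dy).\tag{1.3}$$
*The form $\mathcal E$ is the closure of $(\mathcal E_0,\mathcal A)$. No other symmetric Markov semigroup on $L^2(\pi)$ has a generator extending $(\widetilde L,\mathcal A)$.*

Let us situate these results. On finite spaces, Pythagorean identities for reversible projections are due to Wolfer and Watanabe (2021) in discrete time, and to Choi and Wolfer (2024) for $\alpha$-divergences between generators. Livingstone, Vasdekis and Zanella (2025) construct locally balanced pure jump processes on Polish spaces, including the square root rule, from a proposal probability kernel.

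When the exploratory process is itself symmetric, $J$ is the functional of Donsker and Varadhan (1975). The corresponding transformation of the process was studied by Fukushima and Takeda (1984) and by Chen et al. (2004). For Brownian motion, the use of entropy to prove Markov uniqueness goes back to Cattiaux and Fradon (1996). Entropy minimization under constraints on one-time marginals, and the Markov property of its solutions, are treated by Cattiaux and Léonard (1994) and Baradat and Léonard (2020).

In contrast, Theorems 1.2 and 1.3 assume neither symmetry of the exploratory process nor any form for its generator. Note also that convexity only yields an inequality in (1.1) (Csiszár, 1975). As there are infinitely many constraints, equality needs a separate argument. We do not consider the $\varphi$-entropies of Diaconis and Miclo, and the transition kernels of $\widetilde{\mathbb P}$ are only defined $\pi$-almost everywhere.

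Section 2 constructs the minimizer, and Section 3 completes the proofs of Theorems 1.2 and 1.3. Section 4 proves Theorem 1.4 and gives examples, among them those of Diaconis and Miclo. The appendix collects the properties of $N$ and $\Gamma$.

## 2. Construction of the minimizer

We use standard properties of relative entropy (see Dupuis and Ellis, 1997). Besides the chain rule, we need the formula
$$\mathrm{Ent}(\mu|\mu')=\sup_F\Big\{\int F\,d\mu-\ln\int e^Fd\mu'\Big\},\tag{2.1}$$
where $F$ is bounded and measurable or, on a Polish space, bounded and continuous. It shows that entropy is convex, decreases under measurable maps and is lower semicontinuous for setwise convergence. We have $2\mathcal H\le\mathrm{Ent}$, so entropy controls total variation. A bound on entropy makes densities uniformly integrable, and thus provides setwise convergent subsequences by the Dunford–Pettis theorem.

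We also use Theorem 2.2 of Csiszár (1975): if $\mu_0$ minimizes $\mathrm{Ent}(\cdot|\mu')$ on a convex set of probabilities and the minimum is finite, then $\mathrm{Ent}(\mu|\mu')\ge\mathrm{Ent}(\mu|\mu_0)+\mathrm{Ent}(\mu_0|\mu')$ for every $\mu$ in this set.

The first lemma is a measure-theoretic form of the symmetrization behind Theorem 1.1.

**Lemma 2.1.** *Let $\gamma$ be a symmetric probability on $S^2$. If $c(t)=+\infty$, then $\mathrm{Ent}(\gamma|R_t)=+\infty$. Otherwise,*
$$\mathrm{Ent}(\gamma|R_t)=c(t)+\mathrm{Ent}(\gamma|\bar G_t).$$

*Proof.* By symmetry, $\gamma\ll R_t$ implies $\gamma\ll R_t^*$, so it is equivalent to $\gamma\ll G_t$. If this fails there is nothing to prove. Otherwise let $\rho=d\gamma/dR_t$. Then $d\gamma/dG_t=\sqrt{\rho(x,y)\rho(y,x)}$, $\gamma$-a.e. The negative part of $\ln\rho$ is $\gamma$-integrable, so symmetry gives $\int\ln(d\gamma/dG_t)\,d\gamma=\int\ln\rho\,d\gamma$. $\square$

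**Lemma 2.2.** *Let $\mathbb P'$ be a Markov law with initial distribution $\pi$. If $X_s\sim\pi$ under $\mathbb Q$, then*
$$\mathrm{Ent}_{s+t}(\mathbb Q|\mathbb P')=\mathrm{Ent}_s(\mathbb Q|\mathbb P')+\mathrm{Ent}_t(\mathbb Q\circ\theta_s^{-1}|\mathbb P')+I,$$
*where $I\ge0$ vanishes if and only if $(X_u)_{u\le s}$ and $(X_{s+u})_{u\le t}$ are $\mathbb Q$-independent given $X_s$.*

*Consequently, let $\mathbb Q\in\mathcal C_T$ and $\epsilon=T/n$. If $\gamma^j$ is the $\mathbb Q$-law of $(X_{(j-1)\epsilon},X_{j\epsilon})$ and $R'$ is the $\mathbb P'$-law of $(X_0,X_\epsilon)$, then*
$$\sum_{j=1}^n\mathrm{Ent}(\gamma^j|R')\le\mathrm{Ent}_T(\mathbb Q|\mathbb P').$$

*Proof.* By the chain rule, $\mathrm{Ent}_{s+t}(\mathbb Q|\mathbb P')$ is the sum of $\mathrm{Ent}_s(\mathbb Q|\mathbb P')$ and of the $\mathbb Q$-expectation of $\mathrm{Ent}_t(\mathbb Q[\theta_s\in\cdot|\mathcal F_s]\,|\,\mathbb P'_{X_s})$. This expectation splits into
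$$I:=\mathbb E_{\mathbb Q}\big[\mathrm{Ent}_t\big(\mathbb Q[\theta_s\in\cdot|\mathcal F_s]\,\big|\,\mathbb Q[\theta_s\in\cdot|X_s]\big)\big]$$
and $\mathbb E_{\mathbb Q}[\mathrm{Ent}_t(\mathbb Q[\theta_s\in\cdot|X_s]\,|\,\mathbb P'_{X_s})]$. Since $X_s\sim\pi$, the last term is $\mathrm{Ent}_t(\mathbb Q\circ\theta_s^{-1}|\mathbb P')$. For the second assertion, iterate and keep only the endpoints of each piece of trajectory. $\square$

We now define $\mathbb Q^\epsilon$ precisely, for $c(\epsilon)<+\infty$. Let $g=d\bar G_\epsilon/dR_\epsilon$ and $m(x)=\int g(x,y)P_\epsilon(x,dy)$. Both marginals of $\bar G_\epsilon$ are equal to $\pi_\epsilon:=m\pi$. Put
$$\frac{d\mathbb Q^\epsilon}{d\mathbb P}\Big|_{\mathcal F_{n\epsilon}}:=m(X_0)\prod_{j=1}^n\frac{g(X_{(j-1)\epsilon},X_{j\epsilon})}{m(X_{(j-1)\epsilon})},\tag{2.2}$$
where a ratio is read as $1$ when its denominator is $0$ or $+\infty$. These densities form a $\mathbb P$-martingale, so they define a law on $\mathbb D$ by Kolmogorov's extension theorem. Under this law, $(X_{j\epsilon})_j$ is a stationary reversible chain with two-point law $\bar G_\epsilon$.

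By Lemma 2.1, $\mathrm{Ent}(\bar G_\epsilon|R_\epsilon)=c(\epsilon)$. Hence $\mathrm{Ent}(\pi_\epsilon|\pi)\le c(\epsilon)$ and, for $n\ge1$,
$$\mathrm{Ent}_{n\epsilon}(\mathbb Q^\epsilon|\mathbb P)=nc(\epsilon)-(n-1)\mathrm{Ent}(\pi_\epsilon|\pi)\le nc(\epsilon).\tag{2.3}$$
The marginal $\pi_\epsilon$ is not the target, but by stationarity this error does not accumulate with time.

**Proposition 2.3.** *The assertions of Theorem 1.2 hold with $\ge$ in place of $=$ in (1.1). Moreover, $\mathrm{Ent}_T(\widetilde{\mathbb P}|\mathbb P)=TJ$ when $J<+\infty$.*

*Proof.* Define provisionally $J:=\liminf_{t\to0_+}c(t)/t$. For $\mathbb Q\in\mathcal C_T$, the two lemmas give $\mathrm{Ent}_T(\mathbb Q|\mathbb P)\ge nc(T/n)$ for all $n$. Therefore
$$\mathrm{Ent}_T(\mathbb Q|\mathbb P)\ge TJ.\tag{2.4}$$
This settles the case $J=+\infty$.

Suppose $J<+\infty$ and choose $\epsilon_i\to0$ with $c(\epsilon_i)/\epsilon_i\to J$. By (2.3), $\limsup_i\mathrm{Ent}_T(\mathbb Q^{\epsilon_i}|\mathbb P)\le TJ$ for all $T$. After a diagonal extraction, $\mathbb Q^{\epsilon_i}$ converges setwise on every $\mathcal F_T$. The limits are consistent and define a law $\widetilde{\mathbb P}$ with $\mathrm{Ent}_T(\widetilde{\mathbb P}|\mathbb P)\le TJ$. Its initial distribution is $\pi$, because $\mathrm{Ent}(\pi_{\epsilon_i}|\pi)\to0$.

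Let $t_1,\dots,t_p\ge0$, and let $t_j^i\ge t_j$ be multiples of $\epsilon_i$ converging to $t_j$. For bounded continuous $F$, right continuity gives $F(X_{t_1^i},\dots,X_{t_p^i})\to F(X_{t_1},\dots,X_{t_p})$ everywhere on $\mathbb D$. By uniform integrability of the densities,
$$\mathbb E_{\mathbb Q^{\epsilon_i}}[F(X_{t_1^i},\dots,X_{t_p^i})]\longrightarrow\widetilde{\mathbb E}[F(X_{t_1},\dots,X_{t_p})].$$
So $\widetilde{\mathbb P}$ inherits from the chains their stationarity and the symmetry of their two-point laws. In particular it belongs to every $\mathcal C_T$, and (2.4) gives $\mathrm{Ent}_T(\widetilde{\mathbb P}|\mathbb P)=TJ$. Lemma 2.1 now yields $c(t)\le tJ$ for every $t>0$, so $J$ is both a limit and a supremum.

Apply Lemma 2.2 with $\mathbb Q=\widetilde{\mathbb P}$ and $\mathbb P'=\mathbb P$. By stationarity it reads $(s+t)J=sJ+tJ+I$. Thus $I=0$ for all $s,t$, and by stationarity again, $\widetilde{\mathbb P}$ is Markov with kernel $\widetilde{\mathbb P}[\,\cdot\,|X_0=x]$. The inequality $\ge$ in (1.1) is Csiszár's theorem. $\square$

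## 3. The Pythagorean identity and the Dirichlet form

In this section $J<+\infty$. Let $\widetilde R_t(dx,dy)=\pi(dx)\widetilde P_t(x,dy)$ be the law of $(X_0,X_t)$ under $\widetilde{\mathbb P}$. Since $\mathrm{Ent}(\widetilde R_t|R_t)\le tJ$, Lemma 2.1 gives the estimate on which the whole section rests:
$$\mathrm{Ent}(\widetilde R_t|\bar G_t)\le\eta(t):=tJ-c(t)=o(t)\qquad(t\to0_+).\tag{3.1}$$

Fix $T>0$ and let $\Lambda$ be the logarithm of $d\widetilde{\mathbb P}/d\mathbb P$ on $\mathcal F_T$. We have to bound $\mathbb E_{\mathbb Q}[\Lambda]$ from above, although $\Lambda$ is not known to have any positive exponential moment. We do so by removing the transitions on which $\widetilde R_\epsilon$ and $\bar G_\epsilon$ differ markedly. These form a symmetric set, which is rare by (3.1).

**Lemma 3.1.** *There are $\mathcal F_T$-measurable variables $\Lambda_n$, indexed by the powers of $2$, such that:*

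*(a) $\Lambda_n\to\Lambda$ in $\widetilde{\mathbb P}$-probability;*

*(b) $\widetilde{\mathbb E}[e^{-\Lambda_n}]\le1$;*

*(c) if $\mathbb Q\in\mathcal C_T$ and $H:=\mathrm{Ent}_T(\mathbb Q|\widetilde{\mathbb P})<+\infty$, then $\Lambda_n\in L^1(\mathbb Q)$ and $\limsup_n\mathbb E_{\mathbb Q}[\Lambda_n]\le TJ$.*

*Proof.* Put $\epsilon=T/n$ and $\eta=\eta(\epsilon)$, so that $n\eta\to0$. Define, $\widetilde R_\epsilon$-a.e.,
$$\ell:=\ln\frac{d\widetilde R_\epsilon}{dR_\epsilon},\qquad b(x,y):=\frac{\ell(x,y)+\ell(y,x)}2-c(\epsilon)=\ln\frac{d\widetilde R_\epsilon}{d\bar G_\epsilon}(x,y).$$
Let $B:=\{|b|>1\}$, a symmetric set, and $\hat b:=b\mathbf 1_{B^c}$.

We have $\int b\,d\widetilde R_\epsilon\le\eta$ and $\int e^{-b}d\widetilde R_\epsilon\le1$, so $\int(b+e^{-b}-1)\,d\widetilde R_\epsilon\le\eta$. The integrand is at least $b^2/6$ on $B^c$ and at least $|b|/3$ on $B$. It follows that
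$$\widetilde R_\epsilon(B)\le3\eta,\qquad\int\hat b^2\,d\widetilde R_\epsilon\le6\eta,\qquad\int\hat b\,d\widetilde R_\epsilon\le4\eta.\tag{3.2}$$
With $Y_j:=(X_{(j-1)\epsilon},X_{j\epsilon})$ and $q(x):=\int\mathbf 1_B(x,y)\widetilde P_\epsilon(x,dy)$, set
$$\Lambda_n:=\sum_{j=1}^n\big((\ell\mathbf 1_{B^c})(Y_j)+q(X_{(j-1)\epsilon})\big).$$

(a) Both $\widetilde{\mathbb P}$ and $\mathbb P$ are Markov and start from $\pi$, and $\widetilde{\mathbb P}$ is stationary. Hence $\sum_j\ell(Y_j)$ is $\widetilde{\mathbb P}$-a.s. the logarithm of $d\widetilde{\mathbb P}/d\mathbb P$ on $\sigma(X_{j\epsilon}:0\le j\le n)$. These $\sigma$-fields increase and generate $\mathcal F_T$. By martingale convergence, $\sum_j\ell(Y_j)\to\Lambda$, $\widetilde{\mathbb P}$-a.s. Furthermore, the $\widetilde{\mathbb P}$-probability that some $Y_j$ lies in $B$ and the expectation $\widetilde{\mathbb E}[\sum_jq(X_{(j-1)\epsilon})]$ are both at most $3n\eta$.

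(b) For $\pi$-a.e. $x$ we have $\int e^{-\ell(x,y)}\widetilde P_\epsilon(x,dy)\le1$, and so
$$\int e^{-(\ell\mathbf 1_{B^c})(x,y)}\,\widetilde P_\epsilon(x,dy)\le1+q(x)\le e^{q(x)}.$$
The claim follows by successive conditioning.

(c) Let $\gamma$ be the average of the $\mathbb Q$-laws of $Y_1,\dots,Y_n$. It is symmetric with marginals $\pi$. By convexity and Lemma 2.2 with $\mathbb P'=\widetilde{\mathbb P}$, we have $\mathrm{Ent}(\gamma|\widetilde R_\epsilon)\le H/n$. Recall Young's inequality,
$$\forall\,u\ge0,\ \forall\,v\in\mathbb R,\qquad uv\le u\ln u-u+e^v.\tag{3.3}$$
Since $e^{-\ell}\in L^1(\widetilde R_\epsilon)$, it shows that $\ell^-\in L^1(\gamma)$. On $B^c$ the sum $\ell(x,y)+\ell(y,x)$ is bounded, so by symmetry $\ell\mathbf 1_{B^c}\in L^1(\gamma)$. Symmetrizing, we get
$$\mathbb E_{\mathbb Q}[\Lambda_n]=n\int_{B^c}(b+c(\epsilon))\,d\gamma+n\widetilde R_\epsilon(B)\le TJ+n\int\hat b\,d\gamma+3n\eta .$$
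For $\lambda>0$, apply (2.1) to $\lambda\hat b$. Using $e^{\lambda\hat b}\le1+\lambda\hat b+\lambda^2e^\lambda\hat b^2/2$ and (3.2), we obtain
$$n\int\hat b\,d\gamma\le\frac H\lambda+(4+3\lambda e^\lambda)\,n\eta .$$
Let $n\to\infty$, then $\lambda\to\infty$. $\square$

**Proof of Theorem 1.2.** By Proposition 2.3, only the inequality $\le$ in (1.1) remains, and we may assume $H=\mathrm{Ent}_T(\mathbb Q|\widetilde{\mathbb P})<+\infty$. Let $h=d\mathbb Q/d\widetilde{\mathbb P}$ on $\mathcal F_T$ and let $a>0$. By (3.3),
$$h\Lambda_n+ae^{-\Lambda_n}\ge h\ln a+h-h\ln h .$$
The right-hand side is $\widetilde{\mathbb P}$-integrable and does not depend on $n$. Fatou's lemma along an a.s. convergent subsequence, together with Lemma 3.1, gives
$$\widetilde{\mathbb E}[h\Lambda+ae^{-\Lambda}]\le TJ+a.$$
As $e^{-\Lambda}$ is integrable, $\mathbb E_{\mathbb Q}[\Lambda]$ is well defined, and letting $a\to0$ we get $\mathbb E_{\mathbb Q}[\Lambda]\le TJ$. Therefore
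$$\mathrm{Ent}_T(\mathbb Q|\mathbb P)=\mathbb E_{\mathbb Q}[\ln h+\Lambda]\le H+TJ.\qquad\square$$

The next lemma will also serve in Section 4.

**Lemma 3.2.** *Let $(\gamma_t)_{t>0}$ be symmetric probabilities on $S^2$ with $\mathrm{Ent}(\gamma_t|R_t)\le tJ$, and let $f$ be bounded and measurable. If one of the quantities $t^{-1}\int(\delta f)^2d\gamma_t$ and $t^{-1}\int(\delta f)^2dG_t$ converges in $[0,+\infty]$ as $t\to0_+$, then the other has the same limit.*

*Proof.* As in (3.1), $2\mathcal H(\gamma_t,\bar G_t)\le\mathrm{Ent}(\gamma_t|\bar G_t)\le\eta(t)$. The triangle inequality in $L^2$, applied to $\delta f$ times the square roots of the densities, gives
$$\big|\,\|\delta f\|_{L^2(\gamma_t)}-\|\delta f\|_{L^2(\bar G_t)}\big|\le2\|f\|_\infty\sqrt{\eta(t)}=o(\sqrt t).$$
It remains to note that $e^{c(t)}\to1$. $\square$

**Proof of Theorem 1.3.** The formula for $\mathcal E$ is Lemma 3.2 with $\gamma_t=\widetilde R_t$.

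Since $c(\epsilon)/\epsilon\to J$, the construction in Proposition 2.3 applies to any sequence $\epsilon_i\to0$. The minimizer being unique, $\mathbb Q^\epsilon\to\widetilde{\mathbb P}$ setwise on $\mathcal F_T$. We conclude with the parallelogram argument of Csiszár (1975). For $\mathbb M:=(\mathbb Q^\epsilon+\widetilde{\mathbb P})/2$,
$$\mathrm{Ent}_T(\mathbb Q^\epsilon|\mathbb M)+\mathrm{Ent}_T(\widetilde{\mathbb P}|\mathbb M)=\mathrm{Ent}_T(\mathbb Q^\epsilon|\mathbb P)+TJ-2\,\mathrm{Ent}_T(\mathbb M|\mathbb P).$$
By (2.3) and lower semicontinuity, the upper limit of the right-hand side is at most $0$. Convergence in total variation follows. $\square$

## 4. On the Feller situation

We assume (F) until the end of the proof of Theorem 1.4. The appendix shows that for $f\in\mathcal A$ the functions $\Gamma(f,f)$ and $\int(\delta f)^2N(\cdot,dy)$ are nonnegative and bounded. It also establishes the following facts, where $\mathbf f=(f_1,\dots,f_p)\in\mathcal A^p$ and $\Phi$ is smooth:
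$$\Gamma(\Phi(\mathbf f),\Phi(\mathbf f))=\sum_{i,j}\partial_i\Phi(\mathbf f)\,\partial_j\Phi(\mathbf f)\,\Gamma(f_i,f_j),\tag{4.1}$$
$$e^{-f}Le^f=Lf+\frac12\Gamma(f,f)+\int(e^{\delta f}-1-\delta f)\,N(\cdot,dy),\tag{4.2}$$
$$\forall\,\phi\in C_c(S^{(2)}),\qquad\lim_{t\to0_+}\frac1t\int\phi\,dR_t=\int\phi\,d\nu.\tag{4.3}$$

The lower bound comes from antisymmetric test functions.

**Lemma 4.1.** *We have $J\ge\kappa+\sigma$.*

*Proof.* If $F$ is bounded and antisymmetric on $S^2$, then
$$\int e^FdR_t=\frac12\int e^FdR_t+\frac12\int e^{-F}dR_t^*\ge G_t(S^2)\ge1-c(t).$$
Hence $J\ge\limsup_{t\to0_+}t^{-1}\int(1-e^F)\,dR_t$.

Given a finite family $(f_i,g_i)$ in $\mathcal A$, consider the antisymmetric function
$$F_0(x,y):=\sum_i\frac{g_i(x)+g_i(y)}2\,\delta f_i=\sum_i\Big(g_i(x)\,\delta f_i+\frac12\delta g_i\,\delta f_i\Big).$$
As $x$ varies, $F_0(x,\cdot)$ stays in a bounded subset of a finite-dimensional subspace of $\mathcal A$. So by (4.2), $\|Le^{F_0(x,\cdot)}\|_\infty$ is bounded in $x$. Dominated convergence, (4.1) and (4.2) then give
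$$\lim_{t\to0_+}\frac1t\int(e^{F_0}-1)\,dR_t=A+\int(e^{F_0}-1-F_0)\,d\nu,$$
where
$$A:=\sum_i\Big(\int\big(g_iLf_i+\tfrac12\Gamma(f_i,g_i)\big)d\pi+\frac12\int\delta f_i\,\delta g_i\,d\nu\Big)+\frac12\sum_{i,j}\int g_ig_j\Gamma(f_i,f_j)\,d\pi .$$
For $F=F_0+F_1$ with $F_1\in C_c(S^{(2)})$ antisymmetric, we deduce from (4.3) that
$$J\ge-A-\int(e^{F_0}-1-F_0)\,d\nu-\int(e^F-e^{F_0})\,d\nu .$$
By bounded $(\nu+\nu^*)$-a.e. approximation with supports in a fixed compact set, this extends to every bounded measurable antisymmetric $F_1$ vanishing outside a symmetric compact set $U\subset S^{(2)}$.

Choose $F_1$ so that, on $U$, $F$ is the truncation at $\pm M$ of $\frac12\ln(d\nu^*/d\nu)\in[-\infty,+\infty]$. Then $\int_Ue^Fd\nu\to\widetilde\nu(U)$ as $M\to\infty$. Since $\int_UF_0\,d\widetilde\nu=0$, we obtain
$$J\ge\nu(U)-\widetilde\nu(U)-A-\int_UF_0\,(k-1)\,d\nu-\int_{U^c}(e^{F_0}-1-F_0)\,d\nu .$$
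As $U$ increases to $S^{(2)}$, the quantity $\nu(U)-\widetilde\nu(U)=\mathcal H(\mathbf 1_U\nu,\mathbf 1_U\nu^*)$ increases to $\kappa$. Taking $F_0=0$ gives $J\ge\kappa$.

If $\kappa<+\infty$, then $F_0$ and $k-1$ belong to $L^2(\nu)$, and we get
$$J\ge\kappa-A-\int F_0\,(k-1)\,d\nu=\kappa+\sum_iD(g_i,f_i)-\frac12\sum_{i,j}\int g_ig_j\Gamma(f_i,f_j)\,d\pi.\qquad\square$$

Suppose now that $K:=\kappa+\sigma<+\infty$. Scaling $g$ in (1.2) gives
$$D(g,f)^2\le2\sigma\|\Gamma(f,f)\|_\infty\|g\|^2_{L^2(\pi)},$$
so $Wf\in L^2(\pi)$ exists. By the Cauchy–Schwarz inequality, the integral in (1.3) also belongs to $L^2(\pi)$. Thus (1.3) defines $\widetilde Lf\in L^2(\pi)$, and the definition of $D$ reads
$$\forall\,f,g\in\mathcal A,\qquad\mathcal E_0(f,g)=-\int g\widetilde Lf\,d\pi .$$
As $\mathcal E_0$ is symmetric, both $\mathcal E_0$ and $\widetilde L$ are well defined on $\pi$-equivalence classes, and $\mathcal E_0$ is closable.

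By (4.1), $\mathcal E_0(\Phi(f),\Phi(f))\le\mathcal E_0(f,f)$ for smooth $\Phi$ with $|\Phi'|\le1$. The closure of a closable form with this property is a Dirichlet form (Fukushima, Oshima and Takeda, 2011, Theorem 3.1.1). Its semigroup therefore satisfies the hypothesis of the next lemma, whose proof adapts an interpolation of Donsker and Varadhan (1975).

**Lemma 4.2.** *Let $(Q_t)$ be a strongly continuous symmetric Markov semigroup on $L^2(\pi)$ whose generator extends $(\widetilde L,\mathcal A)$. Let $\gamma_t$ be the symmetric probability on $S^2$ defined by $\int f\otimes g\,d\gamma_t=\int fQ_tg\,d\pi$. Then $\mathrm{Ent}(\gamma_t|R_t)\le tK$.*

*Proof.* Note that $Q_t1=1$, because $\widetilde L1=0$. For $f\in\mathcal A$, (4.2) and (3.3) give
$$\begin{aligned}\widetilde Lf-e^{-f}Le^f&=Wf-\tfrac12\Gamma(f,f)+\int(k\,\delta f-e^{\delta f}+1)\,N(\cdot,dy)\\&\le Wf-\tfrac12\Gamma(f,f)+\int(k\ln k-k+1)\,N(\cdot,dy).\end{aligned}$$
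When the nonnegative measure $(k\ln k-k+1)\nu$ is added to its reversal, the logarithms cancel. This shows that its total mass is $\kappa$.

Let $w_1,\dots,w_p\ge0$ be measurable with sum $1$, and let $f_1,\dots,f_p\in\mathcal A$. Approximating the $w_j$ in $L^2(\pi)$ by elements of $\mathcal A$, we get from (1.2) and convexity
$$\sum_j\int w_jWf_j\,d\pi\le\sigma+\frac12\sum_{i,j}\int w_iw_j\Gamma(f_i,f_j)\,d\pi\le\sigma+\frac12\sum_j\int w_j\Gamma(f_j,f_j)\,d\pi .$$
Consequently, for strictly positive $u_1,\dots,u_p\in\mathcal A$,
$$\sum_j\int w_j\,\widetilde L\ln u_j\,d\pi\le K+\sum_j\int w_j\frac{Lu_j}{u_j}\,d\pi .$$

Take a finite Borel partition $(S_j)$ of $S$ and put $w_j(s):=Q_s\mathbf 1_{S_j}$. Integrating in time and using the symmetry of $Q_s$, we find for $s<s'$
$$\sum_j\int(w_j(s')-w_j(s))\ln u_j\,d\pi\le(s'-s)K+\int_s^{s'}\sum_j\int w_j(r)\frac{Lu_j}{u_j}\,d\pi\,dr.\tag{4.4}$$
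Since $\mathcal A$ is a core, (4.4) holds for all strictly positive $u_j$ in the domain of $L$.

Let $v_j$ be such functions, and for $s\in[0,t]$ consider
$$\psi(s):=\sum_j\int w_j(s)\ln P_{t-s}v_j\,d\pi .$$
The map $s\mapsto w_j(s)$ is continuous in $L^2(\pi)$. The map $s\mapsto\ln P_{t-s}v_j$ is continuously differentiable in $C(S)$, with derivative $-LP_{t-s}v_j/P_{t-s}v_j$. So $\psi$ is continuous and, by (4.4) with $u_j=P_{t-s}v_j$, its upper right derivative is everywhere at most $K$. Hence $\psi(t)-\psi(0)\le tK$.

Put $F(x,y):=\sum_j\mathbf 1_{S_j}(x)\ln v_j(y)$. Then $\psi(t)=\int F\,d\gamma_t$, while $\psi(0)\le\ln\int e^FdR_t$ by Jensen's inequality. Every continuous function on $S^2$ is a uniform limit of such functions $F$, so (2.1) concludes the proof. $\square$

**Proof of Theorem 1.4.** By Lemma 4.1 we may assume $K<+\infty$. Apply Lemma 4.2 to the semigroup of the closure of $\mathcal E_0$. With Lemma 2.1 this gives $c(t)\le tK$, so $J=K$.

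Now let $(Q_t)$ be any semigroup as in Lemma 4.2. Then $\mathrm{Ent}(\gamma_t|R_t)\le tJ$. By Lemma 3.2 and Theorem 1.3, the Dirichlet form of $(Q_t)$ agrees with $\mathcal E$ on all bounded functions, infinite values included. Hence $(Q_t)$ is the semigroup of $\widetilde{\mathbb P}$. This proves the remaining assertions. $\square$

We end with examples. The first two do not require (F). They use the identity $1-e^{-c(t)}=\mathcal H(R_t,R_t^*)$.

**Example 4.3** (jump processes). Consider a non-explosive jump process on a Polish space, with jump kernel $N$ and finite rates $\lambda(x)=N(x,S)$ such that $\lambda\in L^1(\pi)$. Define $\nu$ and $\widetilde\nu$ as before. The paths with exactly one jump show that, on $S^{(2)}$,
$$\frac{R_t}{t}\ge\Big(\int_0^1e^{-t(s\lambda(x)+(1-s)\lambda(y))}\,ds\Big)\nu .$$
On the other hand, $R_t(S^{(2)})/t\le\nu(S^{(2)})$. So $R_t/t\to\nu$ in total variation on $S^{(2)}$. The diagonal does not contribute to $\mathcal H(R_t,R_t^*)$, and therefore
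$$J=\mathcal H(\nu,\nu^*)<+\infty,\qquad\mathcal E(f,f)=\frac12\int(\delta f)^2\,d\widetilde\nu .$$
When $S$ is finite, this gives back Theorem 1.1.

**Example 4.4** (symmetric processes). Suppose that $(P_t)$ is a semigroup symmetric with respect to a $\sigma$-finite measure $m$, and that $\pi=\rho^2m$ with $\rho\ge0$. Then $G_t=\rho(x)\rho(y)m(dx)P_t(x,dy)$, so $J$ is the Dirichlet energy of $\rho$. The Metropolis process exists exactly when $\rho$ belongs to the domain of the Dirichlet form of $(P_t)$.

**Example 4.5** (degenerate diffusions with jumps). On a compact manifold without boundary, let $L$ be the sum of $\frac12\sum_{i=1}^pV_i^2+V_0$, where the $V_i$ are smooth vector fields, and of a jump generator bounded on $C(S)$. The diffusion semigroup preserves $C^\infty$ (Ikeda and Watanabe, 1989, Chapter V), so (F) holds with $\mathcal A=C^\infty$, and $\Gamma(f,g)=\sum_iV_if\,V_ig$.

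Here $\nu$ is finite, and the jump terms in $D$ cancel by symmetry of $\widetilde\nu$. If $\pi$ has a smooth positive density, integration by parts shows that $W$ is the vector field $\frac12\sum_i(\mathrm{div}_\pi V_i)V_i-V_0$. The Riesz representation theorem applied to (1.2) then gives
$$J=\mathcal H(\nu,\nu^*)+\inf\Big\{\frac12\int|\beta|^2d\pi:\ \sum_{i=1}^p\beta_iV_i=W\ \ \pi\text{-a.e.}\Big\}.$$
So the Metropolis process exists if and only if $V_0$ is a combination of $V_1,\dots,V_p$ with coefficients in $L^2(\pi)$. In that case
$$\widetilde Lf=\frac12\sum_{i=1}^p\big(V_i^2f+(\mathrm{div}_\pi V_i)V_if\big)+\int\delta f\;k\,N(\cdot,dy).$$
In the elliptic case the condition always holds, and we recover the entropy minimizers of Section 4 and Remark 4.2 of Diaconis and Miclo (2009).

**Example 4.6** (infinitely many jumps). For a spin system on $\{0,1\}^{\mathbb Z^d}$ with bounded rates of finite range, (F) holds with the local functions (Liggett, 1985, Chapter I). Both $\Gamma$ and $D$ vanish, so $J=\mathcal H(\nu,\nu^*)$.

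For a Lévy process on $\mathbb R^d$ with Lévy measure $\mu$, (F) holds on the one-point compactification with $\mathcal A=\mathbb R+C_c^\infty$ (Sato, 1999, Theorem 31.5). The images of $\nu$ and $\nu^*$ by $(x,y)\mapsto y-x$ are $\mu$ and its reflection $\check\mu$. Hence $J\ge\mathcal H(\mu,\check\mu)$ for every probability $\pi$ on $\mathbb R^d$. In particular, a real stable process with an asymmetric Lévy measure admits no Metropolis process, whatever the target.

## Appendix: the jump kernel of a Feller generator

We prove the facts on $N$ and $\Gamma$ used above. The argument is the classical one of Courrège (1966).

Assume (F) and fix $x\in S$. The algebra $\mathcal A$ is dense in $C(S)$ and stable by smooth functions, so it contains cut-off functions between any compact set and any of its neighbourhoods. Below, $\chi\in\mathcal A$ takes values in $[0,1]$ and equals $1$ near $x$.

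If $u\in\mathcal A$ is nonnegative and $u(x)=0$, then $Lu(x)\ge0$. The Riesz theorem thus provides a Radon measure $N(x,\cdot)$ on $S\setminus\{x\}$ which represents $Lu(x)$ for the functions $u\in\mathcal A$ vanishing near $x$. For $u\ge0$ with $u(x)=0$, we have $Lu(x)\ge L[(1-\chi)u](x)$. Shrinking the support of $\chi$ gives $Lu(x)\ge\int u\,dN(x,\cdot)$.

Let $\rho:=\sum_{i=1}^p(f_i-f_i(x))^2$ with $f_i\in\mathcal A$. On the functions $u\in\mathcal A$ such that $|u|\le C\rho$ for some $C$, the linear form
$$\ell_x(u):=Lu(x)-\int u(y)\,N(x,dy)$$
is therefore well defined and nonnegative, and it satisfies $\ell_x(u)=\ell_x(\chi u)$. Since $\Gamma(f,g)(x)=\ell_x((f-f(x))(g-g(x)))$, the form $\Gamma$ is nonnegative definite. The functions $\Gamma(f,f)$ and $\int(\delta f)^2N(\cdot,dy)$ are bounded, because they are nonnegative and their sum is $L(f^2)-2fLf$.

Suppose now that $|u|\le C\rho^{3/2}$. For any $a>0$ we can choose $\chi$ with $|\chi u|\le a\rho$. Then $|\ell_x(u)|\le a\,\ell_x(\rho)$, so $\ell_x(u)=0$. Applied to Taylor remainders of order three, this gives (4.1) and (4.2).

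The same observation shows that, for $f\in\mathcal A$ and $h\in\mathcal A\otimes\mathcal A$, the function $\phi=h\,(\delta f)^4$ satisfies
$$\int\phi(x,y)\,N(x,dy)=L[\phi(x,\cdot)](x).$$
This expression is continuous in $x$, and $t^{-1}\int\phi\,dR_t\to\int\phi\,d\nu$. By uniform approximation, with the case $h=1$ bounding the masses, both properties extend to $h\in C(S^2)$. Finally, every element of $C_c(S^{(2)})$ is a finite sum of such functions $\phi$, because some finite sum $\sum_i(\delta f_i)^4$ is positive on its support. This proves the measurability of $N$ and (4.3).
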